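# Lifshitz tails and singular spectral densities of dendrimers with finitely many vertex types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the adjacency eigenvalues of dendrimers grown by an arbitrary primitive branching matrix $M$ with Perron root $\Lambda>1$, for one large tree and for exponentially weighted ensembles. For every such $M$ we prove a Lifshitz tail at the outer spectral edge, with an explicit constant in the exponent and a self-similar limit profile. At zero, the tail $e^{-B/\lambda}$ known for binary trees occurs if and only if the system $u_a(Mu)_a=1$ has a positive solution, and we then compute $B$. The limiting density of a single tree is purely atomic whenever some entry of $M$ exceeds one. For the Fibonacci tree it consists of one atom and a singular continuous part of mass $3-\sqrt5$.

## I. Introduction

The eigenvalues of the adjacency matrix of a polymer graph model its resonance frequencies. In a dendrimer a fixed fraction of the monomers lies on the boundary. The eigenvalue distribution of a large molecule therefore differs from the spectral measure of the infinite tree.

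Kovaleva, Maximov, Nechaev and Valba [1] computed this distribution for full binary trees and their exponential ensembles. It consists of peaks at the points $2\sqrt2\cos(\pi i/j)$. By Theorems 3 and 5 of [1], the peak heights near the outer edge and near zero decay as
$$
\exp\Big(-\frac{2^{1/4}\pi\ln q}{\sqrt{2\sqrt2-\lambda}}\Big)\qquad\text{and}\qquad \exp\Big(-\frac{\sqrt2\,\pi\ln q}{\lambda}\Big). \tag{1}
$$
Here $q=2$ for a single tree, and $q=\max(e^\mu,2)$ for the ensemble with weights $e^{-\mu k}$. Ensembles of linear chains have the same structure [2]. Aizenman and Warzel [3] identified the limit of finite regular trees as the canopy graph. DeFord and Rockmore [4] found the peaks for every constant branching number and treated periodic branching.

The explicit spectra in [1, 4] rest on spherical symmetry, which reduces the problem to tridiagonal matrices. This reduction fails when vertices of the same generation branch differently. Infinite trees of that kind, called trees of finite cone type, are studied in [5, 6]. For their finite truncations we know of no earlier tail asymptotics. Concerning the largest eigenvalue, Mohar [7] expected the convergence rate of the regular tree to persist for universal covers, and Jiang [8] proved lower bounds for balls in such covers.

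In this work we remove the symmetry assumption. Theorem 1 extends the first law in (1) to every primitive branching rule with exponential growth, and describes the prefactor. Theorem 2 decides exactly which of these rules obey the second law. Theorem 3 gives the heights of all peaks for a single large tree. Theorem 4 shows that the dense family of peaks can disappear. For this reason we measure a tail by its total mass, which for binary trees is comparable to its highest peak.

Several ingredients are classical. We count eigenvalues by elimination along the tree, as Jacobs and Trevisan do [9]. We describe the spectral edge by a critical fixed point, as in [5, 10]. The slow passage near such a point is the intermittency mechanism of Pomeau and Manneville [11]. Lemma 2 is an interval version of the usual construction of eigenvectors from sibling subtrees [4, 12].

## II. Graphs under consideration: dendrimers with several vertex types

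Let $M$ be an $n\times n$ matrix of nonnegative integers. Throughout, $M$ is *primitive* (some power has only positive entries) and has Perron root $\Lambda>1$. Let $w$ be its left Perron vector, with entries summing to one.

The tree $\mathcal T_{1,a}$ is one vertex of type $a$. The tree $\mathcal T_{k+1,a}$ is a root of type $a$ joined to the roots of $M_{ab}$ copies of $\mathcal T_{k,b}$, for each $b$. Leaves have *height* 1, their parents have height 2, and so on. Thus $\mathcal T_{k,a}$ has $(M^{k-j})_{ab}$ vertices of height $j$ and type $b$. The matrix $M=(2)$ gives the full binary tree, and $M=\begin{pmatrix}1&1\\1&0\end{pmatrix}$ gives the *Fibonacci tree*.

Let $A_{k,a}$ be the adjacency matrix, and let $\nu_{k,a}(I)$ count its eigenvalues in an interval $I$, with multiplicity. Fix a root type $a_0$ and $\mu>0$. Following [1], the spectral density of the ensemble is the measure
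$$
\rho(I)=\lim_{K\to\infty}\frac{\sum_{k\le K}e^{-\mu k}\,\nu_{k,a_0}(I)}{\sum_{k\le K}e^{-\mu k}\,|\mathcal T_{k,a_0}|}. \tag{2}
$$
Put
$$
q=\max(e^\mu,\Lambda),\qquad N(\lambda)=\rho((\lambda,\infty)).
$$
Lemma 1 shows that the case $q=\Lambda$ is also the limit for a single tree. Trees are bipartite, so $\rho$ is symmetric.

Omitting a type index gives a vector. Products, quotients, functions and inequalities of vectors are componentwise, and a dot denotes the scalar product. Constants may depend on $M,\mu,a_0$. We write $f\asymp h$ if $f/h$ lies between two positive constants.

## III. Results

### A. Counting eigenvalues

Let $g_{k,a}(\lambda)$ be the diagonal entry of $(\lambda-A_{k,a})^{-1}$ at the root $o$. The Schur complement formula gives
$$
g_0=0,\qquad g_{k+1}=F_\lambda(g_k),\qquad F_\lambda(g)=\frac1{\lambda-Mg}. \tag{3}
$$
For $k\ge1$, each $g_{k,a}$ has simple real poles with positive residues and decreases strictly between them. Its zeros are exactly the poles of the functions $g_{k-1,b}$ with $M_{ab}>0$. Let $s_{k,a}(\lambda)$ be the indicator of $g_{k,a}(\lambda)<0$.

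For fixed odd $k$, induction shows that as $\lambda\downarrow0$,
$$
g_k\sim\frac{m_k}{\lambda},\quad g_{k+1}\sim-\frac{\lambda}{Mm_k},\qquad\text{where}\quad m_1=\mathbf 1,\quad m_{k+2}=\frac1{1+M(1/Mm_k)}. \tag{4}
$$
So the signs alternate just to the right of zero. The number $m_{k,a}$ is the mass at zero of the spectral measure of the root.

**Lemma 1.** *The limit (2) exists and defines a probability measure. There is a positive vector $W$ with $W\cdot\mathbf 1=q-1$ such that vertices of height $j$ and type $b$ have frequency $q^{-j}W_b$, and*
$$
N(\lambda)=\sum_{j\ge1}q^{-j}\,W\cdot s_j(\lambda+0). \tag{5}
$$
*If $q=\Lambda$, then $W=(\Lambda-1)w$ and $\rho(I)=\lim_k\nu_{k,a}(I)/|\mathcal T_{k,a}|$ for every $a$.*

*Proof.* For all but finitely many $\lambda$, elimination from the leaves makes $\lambda-A_{k,a}$ congruent to a diagonal matrix. The pivot at a vertex of height $j$ and type $b$ is $1/g_{j,b}$. Sylvester's law of inertia and right continuity give, for all $\lambda$,
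$$
\nu_k((\lambda,\infty))=\sum_{j=1}^kM^{k-j}s_j(\lambda+0). \tag{6}
$$
If $q>\Lambda$, summation gives (5) with $W_b$ proportional to $((I-M/q)^{-1})_{a_0b}$.

For a single tree, the Perron–Frobenius theorem gives $|\mathcal T_{k,a}|\sim c_a\Lambda^k$ and the limiting frequencies $(\Lambda-1)\Lambda^{-j}w_b$. They sum to one, so the normalized counts (6) converge uniformly in $\lambda$. If $e^\mu\le\Lambda$, the denominator in (2) diverges, and (2) has the same limit. ∎

In particular, $N(0)=1/(q+1)$.

**Lemma 2.** *If $I$ is an interval and $(M\nu_k(I))_c\ge2$ for some type $c$, then $\rho(I)\ge q^{-k-1}W_c$.*

*Proof.* By shrinking $I$ we may assume $I=[t-\delta,t+\delta]$. Take a vertex of type $c$ and height $k+1$ in a larger tree with adjacency matrix $A$. The forest below it has a spectral subspace for $I$ of dimension at least two. This subspace contains a vector $\psi\ne0$ whose values at the children of the vertex sum to zero.

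Extend $\psi$ by zero. Then $(A-t)\psi$ is supported in the same forest and has norm at most $\delta\|\psi\|$. Different vertices of height $k+1$ give disjoint forests. The min–max principle for $(A-t)^2$ yields one eigenvalue in $I$ for each such vertex of type $c$. ∎

### B. The outer tail

Let $\lambda_*$ be the supremum of the largest eigenvalues $\lambda_{\max}(\mathcal T_{k,a})$. These increase strictly with $k$, so all pivots are positive at $\lambda=\lambda_*$. The map $F_\lambda$ preserves order on $\{Mg<\lambda\}$. Hence $g_k(\lambda_*)$ increases strictly, stays bounded, and converges to a positive fixed point $\gamma$ of $F_{\lambda_*}$.

The derivative $B=\operatorname{diag}(\gamma^2)M$ at this point has Perron root 1. If the root were smaller, the implicit function theorem would give a positive fixed point for some $\lambda<\lambda_*$. That point would bound all $g_k(\lambda)$ and keep all pivots positive, contrary to the definition of $\lambda_*$. If the root were larger, the identity $\gamma-g_{k+1}=\gamma g_{k+1}M(\gamma-g_k)$ would prevent the positive vectors $\gamma-g_k$ from tending to zero.

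Let $r,\ell$ be positive right and left Perron vectors of $B$ with $\ell\cdot r=1$. Define
$$
\kappa_1=\ell\cdot\gamma^2,\qquad \kappa_2=\ell\cdot(r^2/\gamma),\qquad \alpha=\frac{\pi}{\sqrt{\kappa_1\kappa_2}}. \tag{7}
$$

**Theorem 1.** *Let $M$ be primitive with $\Lambda>1$, and let $\mu>0$. Then:*

1. *For every $a$, $\lambda_{\max}(\mathcal T_{k,a})=\lambda_*-\alpha^2k^{-2}+O(k^{-3})$.*
2. *As $\varepsilon\downarrow0$, $N(\lambda_*-\varepsilon)\asymp\exp(-\alpha\ln q/\sqrt\varepsilon)$.*
3. *There is a nonincreasing function $\Psi:\mathbb R\to(0,\infty)$ with $\Psi(t+1)=\Psi(t)/q$ such that, at each of its continuity points,*
$$
\lim_{k\to\infty}q^k\,N\Big(\lambda_*-\frac{\alpha^2}{(k+t)^2}\Big)=\Psi(t).
$$

*Proof.* **Step 1: an almost invariant curve.** Write $\lambda=\lambda_*-\varepsilon$ and $F=F_\lambda$. Then
$$
F(\gamma+h)=\sum_{i\ge0}\gamma^{i+1}(\varepsilon+Mh)^i. \tag{8}
$$
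Give a scalar variable $x$ weight 1, give $\varepsilon$ weight 2, and put $\sigma=x^2+\varepsilon$. We seek a curve $c_\varepsilon(x)=\gamma+xr+c_2+c_3$ and a scalar vector field $X=X_2+X_3$, where $c_i,X_i$ are polynomials of weight $i$. The flow $\phi^t_\varepsilon$ of $X$ should satisfy
$$
F(c_\varepsilon(x))=c_\varepsilon(\phi^1_\varepsilon x)+O(\sigma^2). \tag{9}
$$
The terms of weight $i=2,3$ give equations $(I-B)c_i+X_ir=R_i$. Here $R_2=\varepsilon\gamma^2+x^2r^2/\gamma$, and $R_3$ is determined by $c_2,X_2$. The eigenvalue 1 of $B$ is simple, so these equations are solvable with $X_i=\ell\cdot R_i$. Thus $X_2=\kappa_1\varepsilon+\kappa_2x^2$, and $X_3$ is a combination of $x^3$ and $x\varepsilon$.

Fix a small $\delta>0$. For $|x|\le2\delta$ and small $\varepsilon\ge0$ we have $X\asymp\sigma$, $c_\varepsilon'\ge r/2$, $c_\varepsilon>0$ and $Mc_\varepsilon<\lambda$. Put $z_\varepsilon(t)=c_\varepsilon(\phi_\varepsilon^t(-\delta))$. In the identity
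$$
\frac1X=\frac1{X_2}-\frac{X_3}{X_2^2}+\frac{X_3^2}{X_2^2X},
$$
the second term is odd in $x$ and the third is uniformly bounded. By dominated convergence, the crossing time satisfies
$$
L_\varepsilon:=\int_{-\delta}^{\delta}\frac{dx}{X}=\frac{\alpha}{\sqrt\varepsilon}+t_0+o(1) \tag{10}
$$
for some constant $t_0$.

Let $\phi_\pm^t$ be the flows of $(1\pm C\sigma)X$. Choose $C$ large, and then $\delta$ small enough that $C\sigma\le1/2$. In unit time $\sigma$ changes by a bounded factor, so $\pm(\phi_\pm^1x-\phi^1_\varepsilon x)\asymp C\sigma^2$. This absorbs the error in (9):
$$
c_\varepsilon(\phi_-^1x)\le F(c_\varepsilon(x))\le c_\varepsilon(\phi_+^1x).
$$
We use the orbits of $\phi_\pm$ as barriers. Their reciprocal speeds differ from $1/X$ by a bounded amount. Since $F$ preserves order,
$$
z_\varepsilon(t_1)\le g_j\le z_\varepsilon(t_2)\quad\Longrightarrow\quad z_\varepsilon(t_1+i-\Delta)\le g_{j+i}\le z_\varepsilon(t_2+i+\Delta) \tag{11}
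$$
while the barriers stay in $[-\delta,\delta]$. Here $\Delta$ is at most a constant times the distance they travel in $x$. In particular, $\Delta=O(1)$.

**Step 2: statements 1 and 2.** At $\varepsilon=0$, both $g_j$ and $z_0(t)$ increase strictly to $\gamma$. So $z_0(0)<g_{j_0}<z_0(T)$ for some $j_0,T$. These inequalities and the positivity of $g_1,\dots,g_{j_0}$ persist for small $\varepsilon$. By (11), there is $k_1=L_\varepsilon+O(1)$ such that all pivots up to height $k_1$ are positive and
$$
g_{k_1}\ge z_\varepsilon(L_\varepsilon-O(1))\ge\gamma+\zeta r,
$$
with $\zeta>0$ independent of $\varepsilon$.

Suppose that $g_k\ge\gamma+\zeta'r$ with $\zeta'\ge\zeta$, and that $Mg_k<\lambda$. Then (8) converges and gives $g_{k+1}\ge\gamma+\zeta'r+\zeta^2r^2/\gamma$. Hence $Mg_k<\lambda$ fails after boundedly many further steps. So $\lambda_{\max}(\mathcal T_{k_2,b})\ge\lambda$ for some $b$ and some $k_2=k_1+O(1)$.

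Every $\mathcal T_{k_2+n,a}$ properly contains a copy of $\mathcal T_{k_2,b}$. Thus $\lambda_{\max}(\mathcal T_{k,a})$ is below $\lambda$ for $k\le k_1$ and above $\lambda$ for $k\ge k_2+n$. With (10), this proves statement 1. By (6), the first nonzero term in (5) has index $\alpha/\sqrt\varepsilon+O(1)$. This proves statement 2.

**Step 3: the incoming phase.** Let $\varepsilon=0$. For $j\ge j_0$ define $\tau_j$ by $g_{j,a}=z_{0,a}(j+\tau_{j,a})$. By (11), $\tau_j$ is bounded. Also $z_0'(t)\sim r/(\kappa_2t^2)$.

One step of (11) shows that $\max_a\tau_{j,a}$ can increase, and $\min_a\tau_{j,a}$ can decrease, by at most $O(j^{-2})$. Both therefore converge. Linearizing $F$ at $z_0(j)$ and using (9) gives
$$
r\tau_{j+1}=B(r\tau_j)+o(1).
$$
By primitivity $B^i\to r\ell^{\mathsf T}$, so the two limits coincide. Call their value $\tau$.

**Step 4: statement 3.** Let $\varepsilon=\varepsilon_k(t)=\alpha^2/(k+t)^2$, and fix $\eta>0$. For a large fixed $j$ and all large $k$, Step 3 places $g_j$ between $z_\varepsilon(j+\tau\mp\eta)$. If $j$ and a further fixed integer $m$ are large, the barriers stay arbitrarily close to $x=0$ between heights $j$ and $k-m$. We may then take $\Delta\le\eta$, so $g_{k-m}$ lies between $z_\varepsilon(k-m+\tau\mp2\eta)$. By (10), these two bounds converge as $k\to\infty$ to
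$$
c_0\big(\phi_0^{\,\tau-t_0-m-t\mp2\eta}(\delta)\big).
$$

Now let $t<t'$ and $4\eta<t'-t$. Put $\lambda=\lambda_*-\varepsilon_k(t)$ and $\lambda'=\lambda_*-\varepsilon_{k'}(t')$. For a suitable fixed $m$, all large $k$ and all $k'\ge k$, we obtain
$$
\lambda\le\lambda',\qquad g_{k-m}(\lambda)\ge g_{k'-m}(\lambda').
$$
Eliminate the lowest $k-m$ heights from $\lambda-A_{K+k-m,a}$. The pivots are positive. What remains is $\lambda-A_{K,a}$, with $(Mg_{k-m}(\lambda))_b$ subtracted from the diagonal at each leaf of type $b$. As a quadratic form, this is at most the corresponding matrix for $k',\lambda'$. Hence
$$
\nu_{K+k-m,a}((\lambda,\infty))\ge\nu_{K+k'-m,a}((\lambda',\infty))\qquad(K\ge1),
$$
and shorter trees contribute nothing on either side. If $q>\Lambda$, sum with weights $q^{-K}$. If $q=\Lambda$, divide by $\Lambda^K$ and let $K\to\infty$. In both cases $q^kN(\lambda)\ge q^{k'}N(\lambda')$.

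Let $\Psi(t)$ and $\Psi_-(t)$ be the upper and lower limits of the sequence in statement 3. They are finite and positive by statement 2. Letting $k'\to\infty$ and then $k\to\infty$ gives $\Psi(t')\le\Psi_-(t)\le\Psi(t)$ for $t<t'$. So $\Psi$ is nonincreasing, and the limit exists at its continuity points. Finally, $\varepsilon_k(t+1)=\varepsilon_{k+1}(t)$ gives $\Psi(t+1)=\Psi(t)/q$. ∎

For $M=(2)$ we have $\gamma=2^{-1/2}$ and $\alpha=2^{1/4}\pi$, as in (1). For the Fibonacci tree,
$$
\lambda_*=\frac{3\sqrt3}2,\qquad \gamma=\Big(\frac{\sqrt3}2,\frac1{\sqrt3}\Big),\qquad \alpha=\frac{5\pi}{2\cdot3^{3/4}}.
$$
The proof of statement 1 uses only irreducibility of $M$, so that statement also covers periodic branching.

### C. The inner tail

Call a vector on a tree *even* if it is supported at even heights. The adjacency matrix $A$ is injective on even vectors: the equations $Af=0$ at heights $1,3,\dots$ force $f=0$ at heights $2,4,\dots$ in turn. So the eigenvalues of $A^2$ on even vectors are the squares of the positive eigenvalues of $A$, with multiplicity. For even $k$ put
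$$
E_{k,b}=\inf\big\{\|A_{k,b}f\|^2-\lambda^2\|f\|^2:\ f\text{ even},\ f(o)=1\big\}.
$$
If $E_{k,b}<0$, then $\mathcal T_{k,b}$ has an eigenvalue in $(0,\lambda]$.

**Lemma 3.** *Let $L,S$ be sets of types such that all children of types in $L$ lie in $S$, and some type has at least two children in $L$, counted with multiplicity. Let $u>0$ satisfy*
$$
u_b(Mu)_b\le1\quad(b\in L),\qquad u_c\sum_{d\in L}M_{cd}u_d=1\quad(c\in S).
$$
*If $R\ge0$ and $E_{k,b}\le R$ for all $b\in L$, then $\rho((0,\lambda])\ge q^{-k-C(1+R/\lambda^2)}$, with $C$ independent of $k,R,\lambda$.*

*Proof.* Suppose $E_{k,d}\le R'/u_d$ on $L$, with $R'\ge0$. In $\mathcal T_{k+2,b}$, $b\in L$, put the value 1 at the root. On the subtree of each grandchild of type $d\in L$ whose parent has type $c$, put an almost minimizing vector multiplied by $-u_cu_d$. Put zero elsewhere. Then $Af$ vanishes at the children of the root, and
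$$
E_{k+2,b}\le-\lambda^2+R'(Mu)_b\le\frac{R'-\lambda^2\min u}{u_b}.
$$
After $O(1+R/\lambda^2)$ such steps the bound is negative for all $b\in L$. Lemma 2 completes the proof. ∎

The behavior at zero is governed by the system
$$
u_a(Mu)_a=1,\qquad a=1,\dots,n. \tag{12}
$$
If $u$ is a positive solution, then $P_{ab}=u_aM_{ab}u_b$ is a primitive stochastic matrix. Let $\varpi$ be its stationary distribution, and put $\bar u=\varpi\cdot u$.

**Theorem 2.** *Let $M$ be primitive with $\Lambda>1$, and let $\mu>0$. As $\lambda\downarrow0$:*

1. *If (12) has a positive solution, then*
$$
\rho((0,\lambda])\asymp\exp\Big(-\frac{\pi\ln q}{\bar u\,\lambda}\Big).
$$
2. *Otherwise, $\rho((0,\lambda])\ge\exp(-C\lambda^{-\beta})$ for some $C>0$ and $\beta<1$.*

*Proof of statement 1.* **Step 1: two almost invariant curves.** For real $s\ne0$ put $x=\lambda/s$ and $y=-\lambda s$. For any vector $\xi$,
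$$
F_\lambda(su\,e^\xi)=-\frac{u}{s\,(Pe^\xi-xu)}.
$$
We seek a vector polynomial $\xi(x,y)$ and an antisymmetric scalar polynomial $D(x,y)$, of degree at most two and without constant terms, such that
$$
-\ln\big(Pe^{\xi(x,y)}-xu\big)=D\mathbf 1+\xi(ye^{-D},xe^{D})+O(|x|^3+|y|^3). \tag{13}
$$
This says that $F_\lambda$ acts on the curve $su\,e^{\xi(x,y)}$ approximately by $s\mapsto-e^D/s$.

The terms of degree $i$ give $P\xi_i(x,y)+\xi_i(y,x)+D_i\mathbf 1=R_i$. Here $R_1=xu$, and $R_2$ is determined by $\xi_1,D_1$. The part symmetric in $x,y$ is solvable because $I+P$ is invertible, by primitivity. The antisymmetric part involves $P-I$ and is solvable with $D_i=\varpi\cdot R_i^{\rm anti}$. Thus
$$
D=\tfrac12\bar u(x-y)+\kappa(x^2-y^2)
$$
for some constant $\kappa$.

Let $Z_k(v)$ be the point $su\,e^{\xi(x,y)}$, with $s=e^{-v}$ for odd $k$ and $s=-e^v$ for even $k$. These two choices interchange $x$ and $y$. Put
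$$
\sigma=\lambda\cosh v,\qquad h(v)=\bar u\sigma+2\kappa\lambda^2\sinh2v.
$$
Since $D$ is antisymmetric, (13) gives $F_\lambda(Z_k(v))=Z_{k+1}(v+h)e^{O(\sigma^3)}$ for both parities.

Restrict to $|v|\le V$, where $\lambda\cosh V=\delta$ is a small constant. The derivative of $\ln|Z_k|$ is $(-1)^k+O(\sigma)$, so both curves decrease in every component. Therefore
$$
Z_{k+1}(v+h+C\sigma^3)\le F_\lambda(Z_k(v))\le Z_{k+1}(v+h-C\sigma^3). \tag{14}
$$
All components of $\lambda-MZ_k$ have sign $(-1)^k$. Hence $F_\lambda$ preserves order between any two points of the same curve, and (14) can be iterated.

**Step 2: the crossing time.** Define
$$
\Theta(v)=\frac{\arctan\sinh v}{\bar u\lambda}+\Big(\frac12-\frac{4\kappa}{\bar u^2}\Big)\ln\cosh v.
$$
Then $\Theta'\asymp1/\sigma$. In Taylor's formula the terms proportional to $\lambda\sinh v$ cancel, leaving
$$
\Theta(v+h\pm C\sigma^3)-\Theta(v)=1+O(\sigma^2).
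$$
Each step has length comparable to $\sigma$, so the accumulated error is $O(\int_{-V}^V\sigma\,dv)=O(1)$. Since $\ln\cosh v$ is even,
$$
\Theta(V)-\Theta(-V)=\frac{\pi}{\bar u\lambda}+O(1).
$$

**Step 3: entry and exit.** By (4) and (12), $m_k\le u/R$ implies $m_{k+2}\le u/(R+\min u)$. Thus $m_k\to0$, while $Z_1(-V)\asymp1/\lambda$. So for some fixed odd $k_0$ and all small $\lambda$,
$$
Z_{k_0}(-V+C)\le g_{k_0}\le Z_{k_0}(-V).
$$
Iterate (14). At height $k$, both barriers have $\Theta=\Theta(-V)+k+O(1)$, until the leading one reaches $V$. We obtain an even $k_1=\pi/(\bar u\lambda)+O(1)$ such that the signs of $g_1,\dots,g_{k_1}$ alternate and
$$
g_{k_1}\le Z_{k_1}(V-O(1))\le-c/\lambda.
$$
The first $k_1$ terms of (5) agree at $0$ and at $\lambda$. Hence $\rho((0,\lambda])\le q^{-k_1}$.

For the lower bound, let $f$ be the even part of $(\lambda-A_{k_1,b})^{-1}\delta_o/g_{k_1,b}$. Then $f(o)=1$ and $(\lambda^2-A_{k_1,b}^2)f=\lambda\delta_o/g_{k_1,b}$. It follows that $E_{k_1,b}\le-\lambda/g_{k_1,b}\le C\lambda^2$. Since $\Lambda>1$, some type has two children. Lemma 3, with $L$ and $S$ containing all types, gives $\rho((0,\lambda])\ge q^{-k_1-C}$. ∎

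*Proof of statement 2.* **Step 1: the most singular types.** Let $\omega_a$ be the spectral measure at the root of the infinite tree of type $a$. It is supported in $[-\lambda_*,\lambda_*]$. Put
$$
U_a(\eta)=\lim_{k\to\infty}\mathrm i\,g_{k,a}(\mathrm i\eta)=\int\frac{\eta\,d\omega_a(t)}{\eta^2+t^2},\qquad\eta>0.
$$
Then $U=1/(\eta+MU)$. (For symmetric matrices, the singularities of this equation are classified in [13]. We do not need that classification.) Any positive solution lies between the even and odd iterates of 0, so $U$ is the only one. It is therefore semialgebraic in $\eta$, and Puiseux expansion gives $U_a\sim u_a\eta^{-\theta_a}$ as $\eta\downarrow0$, with $u_a>0$.

Let $\theta=\max_a\theta_a\le1$. If $U$ were bounded, its limit would be a positive solution of (12). Hence $\theta>0$.

Let $L=\{b:\theta_b=\theta\}$, and let $S$ be the set of types with a child in $L$. The equation for $U$ gives $\theta_c=-\theta$ for $c\in S$ and $\theta_c>-\theta$ otherwise. It then shows that all children of types in $L$ lie in $S$, and that
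$$
u_c\sum_{d\in L}M_{cd}u_d=1\quad(c\in S),\qquad \frac1{u_b}=\mathbb 1\{\theta=1\}+(Mu)_b\quad(b\in L). \tag{15}
$$

For odd $k$, let $\eta=\lambda_*/k$ and $p(t)=\eta\,T_k(t/\lambda_*)/t$, where $T_k$ is the Chebyshev polynomial. Then $p$ has degree $k-1$, $|p(0)|=1$, and $|p|\le\min(1,\eta/|t|)$ on $[-\lambda_*,\lambda_*]$. Counting closed walks shows that the root measure of $\mathcal T_{k,a}$ has the same moments as $\omega_a$ up to order $2k-2$. Hence
$$
m_{k,a}\le\int p^2d\omega_a\le2\eta U_a(\eta)\le Ck^{\theta_a-1}.
$$
The number $m_{k,a}$ is the squared distance from $\delta_o$ to the range of $A_{k,a}$. By bipartiteness, the distance is attained at the image of an even vector. Apply this below each child of the root. For every even $k$ and every type $d$ we obtain an even vector $f_{k,d}$ on $\mathcal T_{k,d}$ with
$$
f_{k,d}(o)=1,\qquad \|A_{k,d}f_{k,d}\|^2=(Mm_{k-1})_d\le\begin{cases}Ck^{-1-\theta},&d\in L,\\ Ck^{\theta-1},&\text{for all }d.\end{cases} \tag{16}
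$$

**Step 2: some type has two children in $L$.** Apply Lemma 3 with $R=Ck^{-1-\theta}$ and $k\asymp\lambda^{-2/(2+\theta)}$. Then $R/\lambda^2=O(k)$, and the claim holds with $\beta=2/(2+\theta)$.

**Step 3: the remaining case.** Now each $c\in S$ has exactly one child $d(c)$ in $L$, and $u_c=1/u_{d(c)}$. Choose $b\in L$ with $u_b$ maximal on $L$. By (15), $\theta<1$, the type $b$ has exactly one child $c$, and $u_{d(c)}$ is again maximal.

Continuing and discarding an initial segment, we find a periodic line of descent $b_0,c_0,b_1,c_1,\dots$ in which each $b_i$ has only one child. Some $c_i$ in the period has a second child, because $M$ is irreducible and $\Lambda>1$.

Follow this line from the root of $\mathcal T_{4k,b_0}$. Mark $2J$ indices $i<k$ at which $c_i$ has a second child, with $J\asymp k$. Set $\chi_0=0$. Let $\chi_{i+1}-\chi_i$ equal $1$ at the first $J$ marked indices, $-1$ at the other $J$, and $0$ elsewhere.

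Define $f$ to be $(-1)^i\chi_i$ at the vertex $b_i$. For each marked $i$, place the vector from (16) on the subtree of a second child of $c_i$, with the sign that makes $Af$ vanish at $c_i$. Put zero elsewhere. These subtrees have height at least $2k$, so
$$
\|f\|^2\ge J^3/3,\qquad \|Af\|^2\le CJk^{\theta-1}.
$$
Thus $\|Af\|\le\lambda\|f\|$ for some $k\asymp\lambda^{-2/(3-\theta)}$.

The vector $f$ is even and vanishes at the root. Its copies in different subtrees of height $4k$ have disjoint supports, and so do their images under $A$. The min–max principle on even vectors gives $\rho((0,\lambda])\ge q^{-4k}W_{b_0}$. The claim holds with $\beta=2/(3-\theta)<1$. ∎

For $M=(2)$ we have $\bar u=2^{-1/2}$, which recovers the second constant in (1). Statement 1 applies whenever $M$ has positive diagonal, since then $U\le\mathbf 1$. For the Fibonacci tree, (12) reads $u_1^2+u_1u_2=u_1u_2=1$, so statement 2 applies.

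### D. Peaks of the spectral density

For $q>\Lambda$, the measure $\rho$ is a countable mixture of finite spectra and is purely atomic. From now on we consider the single-tree limit $q=\Lambda$.

Let $e_{k,a}(\lambda)$ be 1 if $\lambda$ is a pole of $g_{k,a}$ and 0 otherwise. Let $d_{k,a}$ be the number of poles. The first statement below is a recursive counterpart of Salez's formula for the atoms of unimodular trees [14].

**Theorem 3.** *Let $M$ be primitive, and let $q=\Lambda>1$. Then:*

1. *$\rho(\{\lambda\})=\sum_{k\ge1}\Lambda^{-k-1}\,W\cdot(Me_k(\lambda)-\mathbf 1)_+$.*
2. *The continuous part of $\rho$ has mass $\lim_k\Lambda^{-k}\,W\cdot d_k$.*
3. *If some entry of $M$ is at least 2, then $\rho$ is purely atomic.*

*Proof.* The signs change exactly at poles and zeros:
$$
s_k(\lambda-0)-s_k(\lambda+0)=e_k-\min(Me_{k-1},\mathbf 1),\qquad e_0=0. \tag{17}
$$
Substitute this in (5) and use $W\cdot Me_k=\Lambda W\cdot e_k$. This gives statement 1.

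The function $g_{k+1,a}$ has $d_{k+1,a}-1$ zeros, so
$$
\sum_\lambda(Me_k(\lambda)-\mathbf 1)_+=Md_k-d_{k+1}+\mathbf 1.
$$
Since $d_1=\mathbf 1$, the total atomic mass telescopes to $1-\lim_k\Lambda^{-k}W\cdot d_k$.

Finally, $d_{k+1}\le\mathbf 1+M'd_k$ with $M'_{ab}=\min(M_{ab},1)$. If $M'\ne M$, its spectral radius is less than $\Lambda$ by irreducibility of $M$. Hence $d_k=o(\Lambda^k)$. ∎

For $M=(2)$ and coprime $0<i<j$, the point $2\sqrt2\cos(\pi i/j)$ is a pole of $g_k$ exactly when $j$ divides $k+1$. Statement 1 gives the mass $1/(2^j-1)$ found in [1].

### E. The Fibonacci tree

Here $\Lambda=(1+\sqrt5)/2$ and $W=(\Lambda^{-2},\Lambda^{-3})$. Writing $g_k=(x_k,y_k)$, we have
$$
x_{k+1}=\frac1{\lambda-x_k-y_k},\qquad y_{k+1}=\frac1{\lambda-x_k}. \tag{18}
$$

**Theorem 4.** *The limiting spectral density of a single Fibonacci tree is the sum of an atom of mass $\sqrt5-2$ at zero and a singular continuous measure of mass $3-\sqrt5$.*

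*Proof.* **Step 1: atoms.** At a common pole of $x_{k+1}$ and $y_{k+1}$ we have $x_k=\lambda$ and $y_k=0$. But $y_k=0$ implies $x_k=0$, so $\lambda=0$. By Theorem 3 there are no other atoms. At zero, (4) gives the mass
$$
\Lambda^{-2}\sum_{k\text{ odd}}\Lambda^{-k-1}=\Lambda^{-3}=\sqrt5-2.
$$

For $\lambda\ne0$ we have $Me_k\le\mathbf 1$, so (6) and (17) give $\nu_k(\{\lambda\})=e_k(\lambda)$. Thus $\nu_k$ counts poles away from zero. From (5) and (6),
$$
\rho((p',p))=\Lambda^{-k}W\cdot\nu_k((p',p))+\sum_{j>k}\Lambda^{-j}W\cdot\big(s_j(p'+0)-s_j(p-0)\big). \tag{19}
$$

**Step 2: from one pole to another.** Let $p>0$ be a pole of $x_m$. Then $g_{m+1}(p)=0=g_0$, so the recursion restarts. The values of $g_j$ at a point, with $\infty$ allowed, determine the values of $g_{j+1}$. By monotonicity they also determine the one-sided signs. Therefore
$$
s_{m+1}(p+0)=\mathbf 1,\qquad s_{m+1+j}(p\pm0)=s_j(p\pm0)\quad(j\ge1).
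$$

As $\lambda$ moves left from $p$, both $x_{m+1}$ and $y_{m+1}$ increase from zero. Before $\lambda$ reaches zero or a pole of either function, it reaches a first point $p'$ where $x_{m+1}+y_{m+1}=\lambda$. This point is a positive pole of $x_{m+2}$. On $[p',p)$ we have $0<x_{m+1},y_{m+1}<\lambda$. On $(p',p)$ both $x_{m+2}$ and $y_{m+2}$ are positive and finite.

Apply (19) with $k=m+2$. Using the restart at both endpoints and $s_1(p-0)=0$, we get
$$
\rho((p',p))=\Lambda^{-m-3}\big(\Lambda-1+N(p')\big)-\Lambda^{-m-1}N(p).
$$
Since $N(p')=N(p)+\rho((p',p))$ and $N(0)=1/(\Lambda+1)$, this becomes
$$
\rho((p',p))=\frac{\Lambda^2-1}{\Lambda^{m+3}-1}\,\rho((0,p]). \tag{20}
$$

The function $y_m$ has no pole in $[p',p)$, because $x_{m+1}\neq0$ there. It has none at $p$, by Step 1. So $y_m\ge y_m(p)$ on $[p',p]$. By (18),
$$
y_{m+2}(p')=\frac1{y_{m+1}(p')}=y_m(p')+\frac1{x_{m+1}(p')}\ge y_m(p)+\frac1p, \tag{21}
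$$
and the first equality also shows that $y_{m+2}(p')>0$.

**Step 3: consequences of a nonzero derivative.** Suppose that $N$ has a finite nonzero derivative at some $\lambda_0>0$.

If an interval in $(0,\infty)$ contains no pole of $x_k$, it contains at most one zero of $x_k$. It then contains at most one pole of each of $x_{k-1},y_{k-1}$, so its mass is $O(\Lambda^{-k})$ by (19). Hence, for all large $k$, the function $x_k$ has a pole $p_0\in(\lambda_0,\lambda_0+C\Lambda^{-k})$.

Iterate Step 2 to obtain $p_0>p_1>\cdots$, where $p_j$ is a pole of $x_{k+2j}$. By (20), $\rho((p_j,p_0))=O(\Lambda^{-k})$. The nonzero derivative then forces $p_j=\lambda_0+O(\Lambda^{-k})$. It also gives $\rho((0,\lambda_0])>0$. Using (20) and differentiability again, we find for each fixed $j$ that
$$
\delta_j:=p_j-p_{j+1}\sim c\,\Lambda^{-k-2j}\qquad(k\to\infty), \tag{22}
$$
with $c>0$ independent of $j$.

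Put $m=k+2j$ and $R=j/p_0-p_0$, with $j$ large. By (21), $y_{m+2}(p_{j+1})\ge j/p_0$. On $(p_{j+2},p_{j+1})$ we have $x_{m+3}>0$, so (18) gives successively
$$
y_{m+2}\ge j/p_0\ge R,\qquad x_{m+2}=\lambda-y_{m+2}-\frac1{x_{m+3}}\le-R,\qquad x_{m+1}\ge\lambda-\frac1R,
$$
$$
0<y_{m+1}=\frac1{y_{m+2}}-\frac1{x_{m+2}}\le\frac2R,\qquad x_m\le\lambda-\frac R2.
$$
Let $t$ be the midpoint of this interval. We can fix $j$ so large that, for all large $k$, $x_m(t)<0$ and
$$
\Pi:=|x_{m+2}(t)|\,x_{m+1}(t)^2\,|x_m(t)|\ge65.
$$

**Step 4: contradiction.** Differentiating (18) gives $|x_{i+1}'|\ge x_{i+1}^2|x_i'|$. Therefore
$$
\frac{x_{m+2}'(t)}{x_{m+2}(t)}\ge\Pi\,\frac{x_m'(t)}{x_m(t)}.
$$
The set $\{x_i>0\}$ consists of the intervals from each pole to the next zero, with the last interval extending to $+\infty$. At a point where $x_i(t)<0$, the partial fraction expansion of $x_i'/x_i$ thus reads
$$
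\frac{x_i'(t)}{x_i(t)}=\int_{\{x_i>0\}}\frac{ds}{(s-t)^2}.
$$
For $i=m+2$ this is at most $4/\delta_{j+1}$, since $x_{m+2}<0$ on $(p_{j+2},p_{j+1})$. For $i=m$ it is at least $\delta_{j-1}/(\delta_{j-1}+\delta_j+\delta_{j+1})^2$, since $x_m>0$ on $(p_j,p_{j-1})$. By (22),
$$
\Pi\le\frac{4(\delta_{j-1}+\delta_j+\delta_{j+1})^2}{\delta_{j-1}\delta_{j+1}}\longrightarrow4(\Lambda^2+1+\Lambda^{-2})^2=64,
$$
which is a contradiction.

So $N$ has no finite nonzero derivative on $(0,\infty)$. By symmetry and Lebesgue's differentiation theorem, $N'=0$ almost everywhere, and $\rho$ is singular. ∎

Up to relabeling, the primitive $2\times2$ matrices with entries 0 and 1 are the Fibonacci matrix and the all-ones matrix. The latter generates the binary tree. Theorems 3 and 4 therefore settle all primitive rules with two types: the single-tree density is always singular, and it is purely atomic except for the Fibonacci rule.

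## IV. Conclusion

For primitive branching rules with exponential growth, the three features of the binary spectrum found in [1] have different ranges of validity.

- The outer Lifshitz tail always holds, with its constant given by (7).
- The inner tail $e^{-B/\lambda}$ holds exactly when (12) has a positive solution.
- Pure atomicity of the single-tree density holds whenever some vertex has two children of the same type. It fails for the Fibonacci tree, whose outer Lifshitz tail is carried by a singular continuous measure.

Two questions are left open. Statement 2 of Theorem 2 gives only a lower bound and does not identify the exact inner tail. We also do not know whether the single-tree density is singular for every primitive matrix of zeros and ones with three or more types.
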